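\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Flow matching learns its transport map\\ at the minimax optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) generates a sample by moving a Gaussian seed along an ordinary differential equation. Most of its statistical theory concerns only the law of the output, and controls the equation by Lipschitz conditions that fail for general data. This paper asks whether FM recovers the map from seeds to samples, without assuming any regularity of the data. We prove that for every distribution on the unit ball of $\R^d$, $d\ge3$, the map learned from $n$ observations converges to the population map at the rate $n^{-1/d}$. This rate is minimax optimal and has no logarithmic factor. It holds in $L^p$ for $0<p\le cd$, where $c>0$ is an absolute constant, hence in probability for every $d\geq 3$ and in $L^2$ for large $d$. If the support has dimension $k>4$, the rate becomes $n^{-1/k}$. The proof rests on a stability bound for the FM equation. When the signal-to-noise ratio grows by a factor $\rho$, errors are amplified by at most about $\rho^{\sqrt k}$ for most seeds, whereas Gr\"onwall's inequality gives a factor exponential in $\rho^2$.
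\end{abstract}

\section{Introduction}

Flow matching (FM) \citep{Lipman,Albergo,Liu} fits a vector field by least squares and then solves an ordinary differential equation (ODE) from a Gaussian seed. Since sampling is deterministic, a trained model is a map from seeds to samples. Interpolation between seeds, inversion and distillation all operate on this map. The map also appears to be reproducible: models trained separately, even on disjoint data, often send the same seed to nearly the same image \citep{Song,Zhang,Kadkhodaie}.

The statistical theory has concentrated on the law of the output. Following the analysis of diffusion models by \citet{Oko}, \citet{Fukumizu} studied minimax rates of FM in the Wasserstein distance. The central difficulty for an ODE is that an early error may be amplified by the rest of the flow. The available bound on this amplification is the exponential of an integrated Lipschitz constant. Existing analyses therefore restrict the data so that this constant is moderate, or use exponentially large networks, or replace the ODE by a stochastic sampler. For data with clusters, holes or singular geometry, they leave open whether the deterministic flow is stable enough to be learned at the optimal rate.

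This paper shows that it is. In dimension $d\geq3$, the FM \emph{map} of an arbitrary bounded distribution is learned at the rate $n^{-1/d}$, which is the best possible rate even for learning the \emph{distribution}. Our contributions are the following.
\begin{itemize}
\item We prove the minimax optimal rate $n^{-1/d}$ for the FM map, and the rate $n^{-1/k}$ for supports of dimension $k>4$. No density, smoothness, log-concavity or Lipschitz condition on the target is used. The result covers all the usual mean and variance schedules, and extends to a single neural network of polynomial size.
\item We bound the amplification of errors by the FM flow by a power of the signal-to-noise ratio, with exponent arbitrarily close to $\min\{\sqrt k,(1+\sqrt d)/2\}$. The sampling error grows with exponent $k/2$. The optimal rate follows because the first exponent is the smaller one.
\item We give a comparison principle that turns a drift inequality for the stochastic sampler into an exponential moment bound along the deterministic sampler.
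\end{itemize}

\section{Flow matching}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Balls $B(y,r)$ are closed. The density of $N_d(0,I_d)$ is $g$, and $W_p$ is the $p$-Wasserstein distance. All target distributions are supported in $B(0,1)\subset\R^d$.

\subsection{Review of flow matching}

Let $Y\sim\mu$ and $Z\sim N_d(0,I_d)$ be independent. FM uses a path
\[
x_t=\sigma_tZ+m_tY\qquad(0\le t\le1),
\]
with $\sigma_0=m_1=1$ and $\sigma_1=m_0=0$. We assume that the coefficients are continuous, are positive and $C^1$ on $(0,1)$, and that the signal-to-noise ratio $\theta_t:=m_t/\sigma_t$ is increasing. Examples are the affine path $(m_t,\sigma_t)=(t,1-t)$ and the diffusion path $m_t^2+\sigma_t^2=1$.

The least squares regression of $\sigma_t'Z+m_t'Y$ on $x_t$ is the vector field
\begin{equation}\label{eq:v}
v_t(x)=\frac{\sigma_t'}{\sigma_t}x+\sigma_t\theta_t'\,D^\mu_{\theta_t}(x/\sigma_t),
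\qquad D^\mu_\theta(z):=\E[Y\mid\theta Y+Z=z].
\end{equation}
Given an i.i.d.\ sample $y^1,\dots,y^n$ from $\mu$, training replaces $\mu$ by the empirical distribution $\mu_n$. In the parametrization \eqref{eq:v}, and up to a weight in time, the training loss on an interval $[0,\bar\theta]$ is
\begin{equation}\label{eq:loss}
\mathcal L_n(D)=\int_0^{\bar\theta}\frac1n\sum_{i=1}^n\E_Z\bigl|D_\theta(\theta y^i+Z)-y^i\bigr|^2d\theta .
\end{equation}
Its minimizer is $D^{\mu_n}$, whatever the weight.

\subsection{The transport map}

In the variable $z=x/\sigma_t$, the ODE $dx/dt=v_t(x)$ becomes
\begin{equation}\label{eq:ode}
\frac{dz}{d\theta}=D^\mu_\theta(z),\qquad z(0)=\zeta\sim N_d(0,I_d).
\end{equation}
The schedule has disappeared, as is well known \citep{Karras}. The \emph{FM map} of $\mu$ is
\[
T_\mu(\zeta):=\lim_{\theta\to\infty}z(\theta)/\theta .
\]
The limit exists almost surely and has law $\mu$ (\citealp{CEP}; see also Lemma~\ref{lma:flow}). This map is also the terminal map of the probability flow ODE \citep{Song} and the heat flow map of \citet{KM}. Exact minimization of the training loss produces $T_{\mu_n}$. The seed $\zeta$ is always independent of the data, and $\E$ and $\Prob$ refer to both.

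\section{Convergence rate of the flow matching map}

Our main result reads informally as follows. The precise version is Theorem~\ref{thm:main}.

\begin{thm}[Informal]\label{thm:informal}
There is an absolute constant $c>0$ such that, for $d\ge3$ and $0<p\le cd$,
\[
\sup_\mu\ \bigl(\E|T_{\mu_n}(\zeta)-T_\mu(\zeta)|^p\bigr)^{1/p}=O(n^{-1/d}),
\]
where $\mu$ runs over all distributions on the unit ball. For distributions on a set of dimension $k>4$, the rate is $O(n^{-1/k})$, for $p$ below a positive threshold.
\end{thm}

No estimator can do better, even in probability.

\begin{prop}\label{prop:lower}
Suppose that for every $r\in(0,1]$ the set $S\subset B(0,1)$ contains at least $c_Sr^{-k}$ points at mutual distance at least $r$. Then, for $4n\ge c_S$,
\[
\inf_{\widehat T}\ \sup_{\mu:\,\mu(S)=1}\ \Prob\Bigl(|\widehat T(\zeta)-T_\mu(\zeta)|\ge\tfrac12(c_S/4n)^{1/k}\Bigr)\ge\frac14,
\]
where $\widehat T$ runs over all estimators based on $n$ observations.
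\end{prop}

The proof is a standard argument, given in Appendix~\ref{app:lower}. By Theorem~\ref{thm:informal}, two models fitted to independent data sets send the same seed to points at distance $O_{\Prob}(n^{-1/k})$. Moreover, $(T_{\mu_n}(\zeta),T_\mu(\zeta))$ is a coupling of $\mu_n$ and $\mu$. For $1\le p\le cd$, sharing the seed therefore attains the worst-case order of $W_p(\mu_n,\mu)$ \citep{FG}, although no transport problem is solved.

\subsection{Early stopping and neural networks}

The same rate holds if the ODE is stopped when $\sigma_t/m_t$ reaches the order $n^{-1/k}$. The output law is then a Gaussian kernel density estimator. It also holds if $D^{\mu_n}$ is replaced by a neural network whose excess training loss is polynomially small (Theorem~\ref{thm:nn}). The Lipschitz constant of the network may be any fixed power of $n$, and one network serves the whole time interval.

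\subsection{Related works}

For the law of the output, \citet{Fukumizu} consider Besov densities bounded below and assume a bounded Jacobian of the posterior mean. \citet{KT} and \citet{SAL} pointed out that the Gr\"onwall factor in that analysis must be accumulated up to the terminal time. Optimal rates up to logarithms have since been obtained under one-sided Lipschitz bounds for regular densities \citep{SAL,GJ}, and with networks large enough to compensate for the exponential factor \citep{KT}. \citet{CBB} treat arbitrary bounded distributions and obtain nearly optimal $W_p$ rates in the intrinsic dimension, using a stochastic sampler.

For the map, the closest works are \citet{CPZ} and \citet{CEP}. The latter proves Lipschitz stability in $W_2$, up to a logarithm, when one of the two targets is regular. This gives a nearly optimal rate for such targets. \citet{Mena} estimate the rectified flow map between smooth densities. \citet{Bala} shows that estimating any transport map is at least as hard as estimating its target, and that optimal transport maps can be strictly harder without regularity. For optimal transport maps from log-concave sources, the sharp stability exponent for general targets is $1/3$ \citep{WW}. Combining a H\"older bound with the Wasserstein rate of $\mu_n$ loses a constant factor in the exponent. We avoid this loss by following the sampling error scale by scale.

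Our proofs use three known ideas. The Alekseev--Gr\"obner formula was applied to FM by \citet{BDD} and \citet{Fukumizu}. The evolution of the posterior covariance comes from stochastic localization \citep{Eldan} and was used for diffusion models by \citet{BDDD}. The regularization in our comparison principle is modeled on the infimum convolution method of \citet{Maurey} and \citet{BGL}.

\section{Theoretical details}

We now state the results precisely and derive the convergence rate. The remaining proofs are in the appendix.

\subsection{Problem setting}

We use the logarithmic time $\tau=\log\theta\in[-\infty,\infty)$, and $\theta$ always means $e^\tau$. Put
\[
q_\tau(z):=\int g(z-\theta y)\,d\mu(y),\qquad b_\tau:=\theta D^\mu_\theta,\qquad u_\tau:=-\nabla\log q_\tau,\qquad A_\tau:=\nabla b_\tau .
\]
Then $u_\tau(z)=z-b_\tau(z)$, and \eqref{eq:ode} reads $dz_\tau/d\tau=b_\tau(z_\tau)$ with $z_{-\infty}=\zeta$. Its flow from time $\tau$ to time $\tau'$ is $\Phi_{\tau,\tau'}$. A superscript, as in $z^\nu_\tau$, indicates that $\mu$ is replaced by $\nu$.

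The posterior is $d\pi_{\tau,z}(y)=g(z-\theta y)d\mu(y)/q_\tau(z)$. We write $\av{\cdot}$, or $\av{\cdot}_z$, for the average over independent $y,y'\sim\pi_{\tau,z}$, and set
\[
X:=\theta y-b_\tau(z),\qquad X':=\theta y'-b_\tau(z),\qquad U:=X-X'=\theta(y-y').
\]
Differentiation gives
\begin{equation}\label{eq:A}
A_\tau(z)=\av{XX^\top}=\tfrac12\av{UU^\top},\qquad 0\preceq A_\tau(z)\preceq\theta^2I_d .
\end{equation}

\subsection{Assumptions}

\begin{enumerate}[leftmargin=28pt]
\item[(A1)] $\mu$ is supported on a compact set $S\subset B(0,1)$.
\item[(A2)] There are $k\ge1$ and $K\ge3$ such that, for all $y\in\R^d$ and $0<r\le R$, the set $S\cap B(y,R)$ can be covered by at most $(KR/r)^k$ balls of radius $r$.
\end{enumerate}
Assumption (A2) always holds with $(k,K)=(d,3)$, so it only serves to record a smaller dimension. It holds for compact $k$-dimensional submanifolds and their finite unions. Nothing is assumed about how $\mu$ distributes its mass on $S$. We put
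\[
k_*:=k\log K,\qquad \lambda:=\min\Bigl\{\sqrt k,\ \frac{1+\sqrt d}{2}\Bigr\}.
\]
The letter $C$ denotes constants that may depend on $d,k,K$ and on the fixed parameters of a statement. They do not depend on $\mu$, $\nu$, $n$ or time. The numbered constants $C_1,C_2,\dots$ and $\beta_0,\beta_1$ are absolute.

\subsection{Stability bound}

For $0\le\tau_0\le\tau_1$, let $\cT_{\tau_1}$ be the set of solutions $z'$ of the ODE with $|z'_{\tau_1}-z_{\tau_1}|\le1$. It is a random set, determined by $\zeta$. For a function $\phi(\tau,z)$ define
\[
\cS[\phi]:=\sup_{z'\in\cT_{\tau_1}}\int_{\tau_0}^{\tau_1}\phi(\tau,z'_\tau)\,d\tau,
\qquad\text{and let}\qquad J_{\tau_0,\tau_1}:=\exp\cS\bigl[\|A\|\bigr].
\]
Thus $J_{\tau_0,\tau_1}$ is the Gr\"onwall factor restricted to a tube around the random trajectory. We call a pair of positive numbers $(\beta,\Lambda)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
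\E\,J_{\tau_0,\tau_1}^\beta\le Ce^{\beta\Lambda(\tau_1-\tau_0)}\qquad\text{for all }0\le\tau_0\le\tau_1 .
\end{equation}
We write $\bar\beta:=\beta/(1+\beta)$.

Let $\widehat D_\theta(z)$ be a bounded continuous field, Lipschitz in $z$ on bounded intervals of $\theta$, which may depend on the data. Let $\widehat z_\tau$ solve its ODE from the same seed $\zeta$. With $I_0:=(-\infty,1]$ and $I_j:=(j,j+1]$ for $j\geq1$, define
\[
\err_\tau:=\theta\,\bigl|\widehat D_\theta(\widehat z_\tau)-D^\mu_\theta(\widehat z_\tau)\bigr|\,\mathbf 1\bigl[|\widehat z_\tau-z_\tau|\le1\bigr],
\qquad \cE_j:=\int_{I_j}\E[\err_\tau]\,d\tau .
\]

\begin{thm}\label{thm:perturb}
If $(\beta,\Lambda)$ is admissible, then for every integer $l\ge1$,
\[
\Prob\bigl(|\widehat z_l-z_l|\ge1\bigr)\le C\sum_{j=0}^{l-1}\bigl(e^{\Lambda(l-j)}\cE_j\bigr)^{\bar\beta}.
\]
\end{thm}

The proof is in Appendix~\ref{app:perturb}. No bound like \eqref{eq:adm} holds uniformly in the seed. For $\mu=(\delta_{-1}+\delta_1)/2$ we have $D^\mu_\theta(z)=\tanh(\theta z)$, and the flow up to $\theta$ has derivative $e^{\theta^2/2}$ at $\zeta=0$. The next theorem, which is the core of the paper, shows that such seeds are rare for every $\mu$.

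\begin{thm}\label{thm:amp}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For $0<\beta\le\beta_1$ and $\Lambda\ge C_1(\sqrt k+\beta^{2/3}k_*)$, the pair $(\beta,\Lambda)$ is admissible.
\item[(ii)] For every $\Lambda>\lambda$ there is $\beta=\beta(d,k,K,\Lambda)>0$ such that $(\beta,\Lambda)$ is admissible.
\item[(iii)] If $\mu$ has a bounded Lebesgue density, (ii) holds for every $\Lambda>1$. The constant in \eqref{eq:adm} then also depends on the bound of the density.
\end{enumerate}
\end{thm}

The proof, in Appendix~\ref{app:amp}, combines the four lemmas below. All of them assume (A1) and (A2).

\subsubsection{Growth of volume}

The integral of $\tr A$ along a solution is the logarithm of a ratio of densities. This gives the following bound (Appendix~\ref{app:volume}).

\begin{lma}\label{lma:volume}
We have $\E\exp\cS[\frac15\tr A]\le Ce^{k(\tau_1-\tau_0)/5}$. If $\mu$ has a bounded density, we also have $\E\exp\cS[-\frac15\tr A]\le Ce^{-d(\tau_1-\tau_0)/5}$.
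\end{lma}

Using only $\|A\|\le\tr A$ would give $\Lambda=k$, while the optimal rate needs $\Lambda<k/2$. We must show that the growth of volume cannot be concentrated in one direction.

\subsubsection{Comparison of ODE and SDE}

Define the operators
\[
\cD:=\partial_\tau+b_\tau\cdot\nabla,\qquad \cG:=\cD+\Delta-u_\tau\cdot\nabla .
\]
The first is differentiation along the ODE. The second is the generator of the stochastic sampler $dz=(b_\tau-u_\tau)d\tau+\sqrt2\,dB_\tau$, which has the same marginals. The covariance identity of stochastic localization reads
\[
\cG\tr A=2\tr A-2\|A\|_F^2 .
\]
Hence $\E\|A\|_F^2$ and $\E\tr A$ have the same long-time average, which is at most $k$. This explains the exponent $\sqrt k$. It is, however, only a statement about marginals. To obtain \eqref{eq:adm} we need concentration along trajectories, and the ODE has no noise to provide it. The next lemma uses the monotonicity of $b_\tau$ in place of noise.

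\begin{lma}\label{lma:compare}
Let $\phi$ be bounded and continuous on $[\tau_0,\tau_1]\times\R^d$ and uniformly Lipschitz in $z$. Let $G\ge0$ be of class $C^{1,2}$, with $G$, $\nabla G$, $\nabla^2G$ and $\partial_\tau G/(1+|z|)$ bounded. Suppose that, for some $\kappa>0$ and $\eta\in\R$ and all $\tau,z,v$,
\begin{equation}\label{eq:drift}
\phi(\tau,z+v)+\bigl(\cG G+|\nabla G|^2+\kappa\,v\cdot\nabla G\bigr)(\tau,z)
\le\kappa\,v\cdot\bigl(b_\tau(z+v)-b_\tau(z)\bigr)+\eta .
\end{equation}
Then
\[
\E\exp\cS[\phi]\le e^{\kappa/2+\eta(\tau_1-\tau_0)}\,\E e^{G(\tau_0,z_{\tau_0})}.
\]
\end{lma}

The proof is in Appendix~\ref{app:compare}. We split $A=\frac12\av{UU^\top}$ according to the size of $U$ and apply the lemma to each part.

\subsubsection{Contribution of distant pairs}

\begin{lma}\label{lma:far}
Let $M_1\ge C_2k_*$ and $\phi_1:=\av{(|U|^2-M_1)_+}$. Then
\[
\E\exp\cS[\beta_0\phi_1]\le C\exp\bigl(2e^{-\beta_0M_1}(\tau_1-\tau_0)\bigr).
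\]
\end{lma}

The proof is in Appendix~\ref{app:far}. The threshold for $M_1$ does not involve the ambient dimension.

\subsubsection{Contribution of close pairs}

\begin{lma}\label{lma:near}
For $M>0$ and $\varepsilon\in\R$, let
\[
A^M:=\tfrac12\av{UU^\top e^{-|U|^2/M}},\qquad \phi_2:=\|A^M\|-\varepsilon\tr A^M .
\]
Let $\beta,\omega>0$ and $0<\delta\le1$, and suppose $\gamma:=\beta\omega M/2\le1/2$. Then $\E\exp\cS[\beta\phi_2]\le Ce^{\beta\Theta(\beta)(\tau_1-\tau_0)}$, where
\[
\Theta(\beta):=\sup_{B\succeq0}\Bigl\{(1+\delta)\|B\|+(\omega-\varepsilon+\delta|\varepsilon|)\tr B-\omega(1-\gamma)\|B\|_F^2\Bigr\}+\frac{(1+|\varepsilon|)M\gamma^2}{4\delta}
\]
and $B$ runs over the positive semidefinite $d\times d$ matrices.
\end{lma}

The proof is in Appendix~\ref{app:near}.

\subsection{Convergence rate of the map}

\begin{thm}[Main result]\label{thm:main}
Assume (A1), (A2) and $k>\min\{4,1+\sqrt d\}$. There is $p_*=p_*(d,k,K)>0$ such that, for $0<p<p_*$ and all $n\geq1$,
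\begin{equation}\label{eq:main}
\E|T_{\mu_n}(\zeta)-T_\mu(\zeta)|^p\le Cn^{-p/k}.
\end{equation}
There are absolute constants $c,k_0>0$ such that $p_*\ge ck/(\log K)^{3/2}$ whenever $k\ge k_0$.
\end{thm}

The condition on $k$ holds for $(k,K)=(d,3)$ exactly when $d\ge3$. Only finitely many integers $d$ lie below $k_0$, so Theorem~\ref{thm:informal} follows.

\begin{proof}
The condition on $k$ says that $\lambda<k/2$. By Theorem~\ref{thm:amp}(ii), there is an admissible pair with $\Lambda<k/2$. If $k$ exceeds an absolute constant, Theorem~\ref{thm:amp}(i) gives such a pair with $\beta=c'(\log K)^{-3/2}$ for a small absolute $c'>0$. We set $p_*:=\bar\beta k/2$, and it remains to prove \eqref{eq:main}.

Take $\widehat D=D^{\mu_n}$. Lemma~\ref{lma:field} in the appendix bounds the sampling error by $\cE_j\le Cn^{-1/2}e^{kj/2}$. Since $\Lambda<k/2$, the sum in Theorem~\ref{thm:perturb} is dominated by its last term:
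\begin{equation}\label{eq:sep}
P_l:=\Prob\bigl(|\widehat z_l-z_l|\ge1\bigr)\le C\bigl(n^{-1/2}e^{kl/2}\bigr)^{\bar\beta}.
\end{equation}

Let $L:=\lfloor k^{-1}\log n\rfloor$. Let $l_*$ be the first $l\in\{1,\dots,L\}$ with $|\widehat z_l-z_l|\ge1$, and put $l_*=L+1$ if there is none. Both fields in \eqref{eq:ode} are bounded by $1$, so $|\widehat z_0-z_0|\le2$. On the event $\{l_*=l\}$ we therefore have
\[
|T_{\mu_n}(\zeta)-T_\mu(\zeta)|\le e^{-(l-1)}\bigl(2+|\xi_{l-1}|+|\widehat\xi_{l-1}|\bigr),
\]
where $\xi_\tau:=z_\tau-e^\tau T_\mu(\zeta)$ and $\widehat\xi_\tau:=\widehat z_\tau-e^\tau T_{\mu_n}(\zeta)$. By Lemma~\ref{lma:flow}(iii), every moment of these vectors is bounded uniformly in $\tau$ and in the target. H\"older's inequality gives, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:sum}
\E|T_{\mu_n}(\zeta)-T_\mu(\zeta)|^p\le Ce^{-pL}+C\sum_{l=1}^Le^{-pl}P_l^{1-\delta}.
\end{equation}
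Choose $\delta$ with $p<(1-\delta)p_*$ and insert \eqref{eq:sep}. The resulting terms grow geometrically in $l$, and $n^{-1/2}e^{kL/2}\le1$. The right-hand side is thus at most $Ce^{-pL}\le Cn^{-p/k}$.
\end{proof}

Because the amplification is polynomial, it is enough to train to polynomial accuracy.

\begin{thm}\label{thm:nn}
In the setting of Theorem~\ref{thm:main}, let $n\ge2$, $L:=\lceil k^{-1}\log n\rceil$, and take $\bar\theta=e^L$ in \eqref{eq:loss}. For every $B\ge2$ and $0<p<p_*$, there is $a>0$ with the following property. Suppose that $\widehat D:[0,\bar\theta]\times\R^d\to B(0,1)$ is continuous, is $n^B$-Lipschitz in $z$, and satisfies $\mathcal L_n(\widehat D)\le\min_D\mathcal L_n(D)+n^{-a}$. Then
\[
\E|e^{-L}\widehat z_L-T_\mu(\zeta)|^p\le Cn^{-p/k}.
\]
For large $n$ and every data set, some ReLU network of size polynomial in $n$ satisfies these conditions.
\end{thm}

The proof is in Appendix~\ref{app:nn}. Theorem~\ref{thm:amp} also applies to arbitrary perturbations of the target.

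\begin{thm}\label{thm:w1}
Assume (A1) and (A2). The inequality
\[
\bigl(\E|T_\nu(\zeta)-T_\mu(\zeta)|^p\bigr)^{1/p}\le C\,W_1(\mu,\nu)^\alpha
\]
holds for all distributions $\nu$ on $B(0,1)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $p=2$ and $\alpha=c\,k_*^{-3/5}$, with an absolute constant $c>0$;
\item[(ii)] $0<\alpha<1/\lambda$, and $p>0$ is small enough;
\item[(iii)] $\mu$ has a bounded density, $0<\alpha<1$, and $p>0$ is small enough.
\end{enumerate}
\end{thm}

\begin{proof}
Let $W:=W_1(\mu,\nu)$. We may assume $0<W<1$. Let $(\beta,\Lambda)$ be admissible with $\Lambda\ge1$, and let $p<\bar\beta\Lambda$. For $\widehat D=D^\nu$, Lemma~\ref{lma:field} gives $\cE_j\le C(e^jW)^{1-\delta}$, so Theorem~\ref{thm:perturb} gives $P_l\le C(W^{1-\delta}e^{\Lambda l})^{\bar\beta}$. The bound \eqref{eq:sum} holds with $\nu$ in place of $\mu_n$ and any $L\geq0$. With $L=\lfloor(1-\delta)\Lambda^{-1}\log(1/W)\rfloor$ and small $\delta$, it proves the claim for $\alpha=(1-\delta)/\Lambda$.

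Cases (ii) and (iii) now follow from the same parts of Theorem~\ref{thm:amp}. For (i), take $\beta=\beta_1k_*^{-3/5}$ and let $\Lambda$ be a large absolute multiple of $k_*^{3/5}$, so that $\bar\beta\Lambda>2$.
\end{proof}

Case (iii) allows smoothness to be used. Consider densities on a cube, in dimension $d\geq3$, that are bounded above and below and lie in a Besov ball of smoothness $s$. \citet[Theorem 1]{NWB} construct an estimator $\widehat\nu$ with $\E W_1(\widehat\nu,\mu)=O(n^{-(s+1)/(2s+d)})$. Its FM map then converges to $T_\mu$ in probability at the rate $n^{-(s+1-\delta)/(2s+d)}$, for every $\delta>0$. This is the exponent that \citet{Fukumizu} consider for the law, now obtained for the map and without a Jacobian assumption.

\subsection{Discussion}\label{sec:discussion}

The range of $p$ in Theorem~\ref{thm:informal} has the right order. For targets on two fixed points, the weights cannot be estimated faster than $n^{-1/2}$, so \eqref{eq:main} fails for $p>k/2$. Our constant $c$ is very small, however. We therefore prove the optimal $L^2$ rate only above a large absolute dimension. In lower dimensions we obtain the optimal rate in probability, with a polynomial tail. Whether \eqref{eq:main} holds for all $p<k/2$ is open. So are the optimal rate in the plane and the sharpness of the exponent $\lambda$.

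The constants $C$ depend on the ambient dimension. We solve the ODE exactly, and we do not analyze the optimization that reaches the loss required in Theorem~\ref{thm:nn}. Finally, Theorem~\ref{thm:main} does not exclude memorization, since $T_{\mu_n}$ returns a training point. It shows that this point is as close to the population output as any method can guarantee without smoothness.

\section{Conclusion}

Flow matching learns its map from seeds to samples at the minimax optimal rate for arbitrary bounded distributions in dimension at least three, and it adapts to supports of lower dimension $k>4$. The flow can be exponentially unstable at individual seeds. Along most trajectories, though, it amplifies errors more slowly than the sampling error grows, so the finest scale resolved by the data determines the final error. Our argument uses independent Gaussian noise. Extending it to other couplings, such as those given by minibatch optimal transport, is a natural next problem.

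\newpage
\appendix
\noindent{\LARGE Appendix}

\section{Basic mathematical results}

\subsection{Standard inequalities}

We use the following results, for which see \citet{BLM}. The variational inequality for relative entropy is
\begin{equation}\label{eq:dv}
\textstyle\int f\,dP'\le\KL(P'\|P)+\log\int e^f dP .
\end{equation}
The Gaussian logarithmic Sobolev inequality states that, for $P=N_d(0,aI_d)$,
\begin{equation}\label{eq:lsi}
\textstyle\KL(P'\|P)\le\frac a2\int\bigl|\nabla\log\frac{dP'}{dP}\bigr|^2dP' .
\end{equation}
Finally, let $\mathcal X\subset B(0,r)$ be nonempty and covered by $(Kr/\epsilon)^k$ balls of radius $\epsilon$ for every $\epsilon\le r$. Dudley's entropy bound gives $\E\sup_{x\in\mathcal X}Z\cdot x\le C_3r\sqrt{k_*}$. Gaussian concentration then gives, for $s>0$,
\begin{equation}\label{eq:dudley}
\log\E\exp\Bigl(s\sup_{x\in\mathcal X}Z\cdot x\Bigr)\le C_3sr\sqrt{k_*}+s^2r^2/2 .
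\end{equation}

\subsection{Properties of the flow}

\begin{lma}\label{lma:flow}
\begin{enumerate}
\item[(i)] The vector $z_\tau$ has density $q_\tau$. The distance between two solutions of the ODE is nondecreasing in $\tau$. Every solution $z'$ satisfies
\[
\|\nabla\Phi_{\tau_0,\tau_1}(z'_{\tau_0})\|\le\exp\int_{\tau_0}^{\tau_1}\|A_\tau(z'_\tau)\|d\tau,
\qquad
\exp\int_{\tau_0}^{\tau_1}\tr A_\tau(z'_\tau)d\tau=\frac{q_{\tau_0}(z'_{\tau_0})}{q_{\tau_1}(z'_{\tau_1})}.
\]
\item[(ii)] If $|v|\le1$, then $q_\tau(z+v)\ge q_\tau(z)e^{-|u_\tau(z)|-1/2}$.
\item[(iii)] The limit $T_\mu(\zeta)$ exists almost surely and has law $\mu$. For $\xi_\tau=z_\tau-e^\tau T_\mu(\zeta)$ and every convex $\Psi\ge0$, both $\E\Psi(u_\tau(z_\tau))$ and $\E\Psi(\xi_\tau)$ are at most $\E\Psi(Z)$.
\item[(iv)] Under (A2), $\E\,q_\tau(z_\tau)^{-s}\le C\max\{\theta,1\}^{ks}$ for $0<s<1$.
\end{enumerate}
\end{lma}

\begin{proof}
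(i) Differentiation gives $\partial_\tau q_\tau+\operatorname{div}(q_\tau b_\tau)=0$, that is, $\cD\log q_\tau=-\tr A_\tau$. This is the last identity. Together with Liouville's formula, it identifies the density of $z_\tau$. The field $b_\tau$ is monotone by \eqref{eq:A}, so distances do not decrease. The bound on $\nabla\Phi$ follows from the linearized ODE.

(ii) The function $\log q_\tau(z)+|z|^2/2$ has Hessian $A_\tau\succeq0$, so it lies above its tangent planes.

(iii) We have $u_\tau(z)=\E[Z\mid\theta Y+Z=z]$, and Jensen's inequality gives the bound for $u_\tau$. Next, $\frac d{d\tau}(e^{-\tau}z_\tau)=-e^{-\tau}u_\tau(z_\tau)$ is almost surely integrable on $[0,\infty)$. Thus $e^{-\tau}z_\tau$ converges. Its law is that of $Y+e^{-\tau}Z$, so the limit has law $\mu$. Finally, $\xi_\tau=\int_\tau^\infty e^{\tau-s}u_s(z_s)ds$ is an average, and Jensen's inequality applies again.

(iv) Partition $S$ into $N\le(K\max\{\theta,1\})^k$ sets contained in balls $B(y_i,1/\theta)$, with masses $p_i$. Then $q_\tau(z)\le C\sum_ip_ie^{-|z-\theta y_i|^2/4}$. Hence $\int q_\tau^{1-s}\le C\sum_ip_i^{1-s}\le CN^s$.
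\end{proof}

\subsection{Identities for the posterior}

At a given $(\tau,z)$, put $\psi(w):=\log\av{e^{w\cdot X}}$ and $\KL_v:=\KL(\pi_{\tau,z+v}\|\pi_{\tau,z})$. The function $\psi$ is convex and nonnegative, and $\psi(0)=0$.

\begin{lma}\label{lma:post}
For continuous $H$, and for $H$ of class $C^1$ in \eqref{eq:gen},
\begin{gather}
v\cdot\bigl(b_\tau(z+v)-b_\tau(z)\bigr)=\KL_v+\psi(v),\label{eq:jeff}\\
\av{H(U)}_{z+v}\le2\KL_v+\log\av{e^{H(U)}}_z,\label{eq:shift}\\
\nabla\av{H(U)}=\av{(X+X')H(U)},\quad
\cG\av{H(U)}=\av{U\cdot\nabla H(U)+2(X\cdot X')H(U)}.\label{eq:gen}
\end{gather}
\end{lma}

\begin{proof}
The density of $\pi_{\tau,z+v}$ with respect to $\pi_{\tau,z}$ is $e^{v\cdot X-\psi(v)}$. This gives \eqref{eq:jeff}. Applying \eqref{eq:dv} to the product measures gives \eqref{eq:shift}.

Let $\ell:=g(z-\theta y)/q_\tau(z)$. Since $z-\theta y=u_\tau-X$, we have $\nabla\ell=\ell X$ and $\Delta\ell=\ell(|X|^2-\tr A_\tau)$. Also $\cD(z-\theta y)=-X$, so $\cD\ell=\ell(u_\tau\cdot X-|X|^2+\tr A_\tau)$. Therefore $\cG\ell=0$. If $\ell'$ is the same function for $y'$, then $\cG(\ell\ell')=2\ell\ell'X\cdot X'$. The vector $U$ does not depend on $z$, and $\partial_\tau U=U$. Integrating $\ell\ell'H(U)$ against $\mu\otimes\mu$ yields \eqref{eq:gen}.
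\end{proof}

\subsection{Error of the vector field}

\begin{lma}\label{lma:field}
Assume (A1) and (A2). If $\widehat D=D^{\mu_n}$, then $\cE_j\le Cn^{-1/2}e^{kj/2}$. If $\widehat D=D^\nu$, then $\cE_j\le C(e^jW_1(\mu,\nu))^{1-\delta}$ for every $\delta\in(0,1)$.
\end{lma}

\begin{proof}
Write $\nu=\mu_n$ in the first case. Fix $\tau$ and put
\[
f:=q^\nu_\tau-q_\tau,\qquad R(z):=\sup_{|v|\le1}\bigl(|f|+|\nabla f|\bigr)(z+v).
\]
We have
\[
b^\nu_\tau-b_\tau=u_\tau-u^\nu_\tau=(\nabla f+fu^\nu_\tau)/q_\tau .
\]
For $|v|\le1$ we also have $|\nabla q_\tau(z+v)|\le q_\tau(z)\av{(1+|z-\theta y|)e^{|z-\theta y|}}_z$. Applying Lemma~\ref{lma:flow}(ii) to each of the two expressions for $b^\nu_\tau-b_\tau$ gives
\[
\err_\tau\le\Xi\,\min\{1,R(z_\tau)/q_\tau(z_\tau)\},
\]
where
\[
\Xi:=\bigl(1+|u^\nu_\tau(\widehat z_\tau)|\bigr)\,e^{|u_\tau(z_\tau)|+1/2}\,\av{(1+|z_\tau-\theta y|)e^{|z_\tau-\theta y|}}_{z_\tau}.
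\]
When $y\sim\pi_{\tau,z_\tau}$, the vector $z_\tau-\theta y$ is standard normal. Together with Lemma~\ref{lma:flow}(iii) for $\mu$ and for $\nu$, this bounds every moment of $\Xi$ by a constant.

\emph{Empirical distribution.} For multi-indices $|\iota|\le d+3$ and $|v|\le2$, we have $|\partial^\iota g(x+v)|^2\le Cg(x)$. Hence, for $|\iota|\le d+2$ and $|v|\le1$,
\[
\E|\partial^\iota f(z+v)|^2=n^{-1}\operatorname{Var}\bigl(\partial^\iota g(z+v-\theta Y)\bigr)\le Cn^{-1}\min\{\theta,1\}^2q_\tau(z).
\]
For $\theta\le1$ we have subtracted $\partial^\iota g(z+v)$ and used the mean value theorem. The Sobolev embedding $H^{d+2}\subset C^1$ on the unit ball gives the same bound for $\E R(z)^2$. Since $z_\tau$ is independent of the data, H\"older's inequality and Lemma~\ref{lma:flow}(iv) with $s=3/4$ yield
\[
\E[\err_\tau]\le C\bigl(\E(R/q_\tau)^{3/2}(z_\tau)\bigr)^{2/3}\le Cn^{-1/2}\min\{\theta,1\}\max\{\theta,1\}^{k/2}.
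\]
Integration over $I_j$ proves the first claim.

\emph{General $\nu$.} Write $f$ as the average of $g(\cdot-\theta y')-g(\cdot-\theta y)$ under an optimal coupling. The function $x\mapsto\sup_{|v|\le1}(|\nabla g|+\|\nabla^2g\|)(x+v)$ is integrable. Integrating along the segment from $y$ to $y'$ therefore gives
\[
\E(R/q_\tau)(z_\tau)=\int R(z)dz\le C\theta W_1(\mu,\nu).
\]
Since $\err_\tau\le\Xi\,(R/q_\tau)^{1-\delta}(z_\tau)$, H\"older's inequality gives $\E[\err_\tau]\le C(\theta W_1(\mu,\nu))^{1-\delta}$. Integration over $I_j$ proves the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm:perturb}}\label{app:perturb}

The curve $c(\tau):=\Phi_{\tau,l}(\widehat z_\tau)$ runs from $c(-\infty)=z_l$ to $c(l)=\widehat z_l$. Its derivative is given by the Alekseev--Gr\"obner formula,
\[
c'(\tau)=\nabla\Phi_{\tau,l}(\widehat z_\tau)\,\theta\bigl(\widehat D_\theta-D^\mu_\theta\bigr)(\widehat z_\tau).
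\]
Suppose that $|\widehat z_l-z_l|\ge1$, and let $\tau_*$ be the first time at which $|c(\tau)-z_l|=1$. For $\tau\le\tau_*$, the solution of the true ODE that passes through $\widehat z_\tau$ at time $\tau$ belongs to $\cT_l$. Lemma~\ref{lma:flow}(i) then gives $|\widehat z_\tau-z_\tau|\le1$. For $\tau\in I_j$ it also gives $\|\nabla\Phi_{\tau,l}(\widehat z_\tau)\|\le e^{1/2}J_{j,l}$, where we have used $\int_{-\infty}^0\|A_\tau\|d\tau\le1/2$. Integrating $|c'|$ up to $\tau_*$, we obtain
\[
1\le e^{1/2}\sum_{j=0}^{l-1}J_{j,l}\int_{I_j}\err_\tau\,d\tau .
\]
Since $x\mapsto x^{\bar\beta}$ is subadditive and $\bar\beta/(1-\bar\beta)=\beta$, H\"older's inequality yields
\[
\Prob(|\widehat z_l-z_l|\ge1)\le C\sum_{j=0}^{l-1}\E\Bigl(J_{j,l}\int_{I_j}\err_\tau d\tau\Bigr)^{\bar\beta}
\le C\sum_{j=0}^{l-1}\bigl(\E J_{j,l}^\beta\bigr)^{1-\bar\beta}\cE_j^{\bar\beta}.
\]
The theorem follows from \eqref{eq:adm}.\qed

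\section{Proof of main theorems}

\subsection{Proof of Lemma \ref{lma:volume}: growth of volume}\label{app:volume}

Put $y:=T_\mu(\zeta)$, $\theta_i:=e^{\tau_i}$ and $a_i:=|\xi_{\tau_i}|+2$ for $i=0,1$. By Lemma~\ref{lma:flow}(i), every $z'\in\cT_{\tau_1}$ satisfies $|z'_{\tau_i}-\theta_iy|\le a_i-1$. Using $|x+x'|^2\ge|x'|^2/2-|x|^2$ for the second line, we get
\begin{align*}
(2\pi)^{d/2}q_{\tau_1}(z'_{\tau_1})&\ge e^{-a_1^2/2}\mu(B(y,1/\theta_1)),\\
(2\pi)^{d/2}q_{\tau_0}(z'_{\tau_0})&\le e^{a_0^2/2}\int e^{-\theta_0^2|y-y'|^2/4}d\mu(y').
\end{align*}
Hence
\[
\exp\cS[\tr A]\le e^{(a_0^2+a_1^2)/2}\,\Psi(y),\qquad
\Psi(y):=\frac{\int e^{-\theta_0^2|y-y'|^2/4}d\mu(y')}{\mu(B(y,1/\theta_1))}.
\]
The integral of $1/\mu(B(y,1/\theta_1))$ against $d\mu(y)$ over any ball of radius $1/(2\theta_1)$ is at most $1$. For integers $i\ge1$, the set $S\cap B(y',i/\theta_0)$ is covered by $(2Ki\theta_1/\theta_0)^k$ such balls. Since $y\sim\mu$, Fubini's theorem gives
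\[
\E\Psi(y)\le\sum_{i\ge1}e^{-(i-1)^2/4}(2Ki\theta_1/\theta_0)^k\le C(\theta_1/\theta_0)^k .
\]
By H\"older's inequality,
\[
\E\exp\cS[\tfrac15\tr A]\le(\E\Psi(y))^{1/5}\bigl(\E e^{(a_0^2+a_1^2)/8}\bigr)^{4/5}.
\]
The last expectation is at most $\E e^{(|Z|+2)^2/4}<\infty$, by the Cauchy--Schwarz inequality and Lemma~\ref{lma:flow}(iii). This proves the first claim.

If $\mu$ has a bounded density, then $q_{\tau_1}\le C\theta_1^{-d}$. Lemma~\ref{lma:flow}(i) and (ii) give
\[
\exp\cS[-\tr A]\le C\theta_1^{-d}\,e^{|u_{\tau_0}(z_{\tau_0})|}/q_{\tau_0}(z_{\tau_0}).
\]
Raise this to the power $1/5$. The second claim follows from the Cauchy--Schwarz inequality, Lemma~\ref{lma:flow}(iii), and Lemma~\ref{lma:flow}(iv) with $k=d$ and $s=2/5$.\qed

\subsection{Proof of Lemma \ref{lma:compare}: comparison principle}\label{app:compare}

For $\tau\in[\tau_0,\tau_1]$, define
\[
F(\tau,z):=\int_{\tau_0}^\tau\phi(s,\Phi_{\tau,s}(z))ds,\qquad
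V(\tau,z):=\sup_{v\in\R^d}\Bigl\{F(\tau,z+v)-\frac\kappa2|v|^2\Bigr\}.
\]
The backward maps $\Phi_{\tau,s}$, $s\le\tau$, are $1$-Lipschitz, and $b$ is bounded on the time interval. So $F$ and $V$ are bounded and jointly Lipschitz, and the supremum is attained. Moreover,
\begin{equation}\label{eq:Vends}
V(\tau_0,\cdot)=0,\qquad \cS[\phi]\le V(\tau_1,z_{\tau_1})+\kappa/2 .
\end{equation}

Let $(\tau,z)$ be an interior point at which $V$ is differentiable, and let $v$ be a maximizer there. The function $x\mapsto V(\tau,x)+\frac\kappa2|z+v-x|^2$ is minimal at $x=z$. Hence $\nabla V=\kappa v$. Next, let $x_s$ and $x'_s$ be the solutions that pass through $z$ and $z+v$ at time $\tau$. The function
\[
s\mapsto V(s,x_s)-F(s,x'_s)+\frac\kappa2|x'_s-x_s|^2
\]
is nonnegative and vanishes at $s=\tau$. Its derivative there is zero, which means
\[
\cD V(\tau,z)=\phi(\tau,z+v)-\kappa\,v\cdot\bigl(b_\tau(z+v)-b_\tau(z)\bigr).
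\]
By Rademacher's theorem and \eqref{eq:drift}, we conclude that almost everywhere
\begin{equation}\label{eq:hj}
\cD V+\cG G+\nabla(V+G)\cdot\nabla G\le\eta .
\end{equation}

The function $m(\tau):=\E e^{(V+G)(\tau,z_\tau)}$ is absolutely continuous, and $z_\tau$ has density $q_\tau$. We have $\cD G=\cG G-q_\tau^{-1}\operatorname{div}(q_\tau\nabla G)$. Integration by parts gives, for almost every $\tau$,
\[
m'(\tau)=\int e^{V+G}(\cD V+\cD G)\,q_\tau
=\int e^{V+G}\bigl(\cD V+\cG G+\nabla(V+G)\cdot\nabla G\bigr)q_\tau .
\]
There is no boundary term, since $q_\tau$ has Gaussian tails. By \eqref{eq:hj}, $m'\le\eta m$. Together with \eqref{eq:Vends}, this proves the lemma.\qed

\medskip
In the two applications below, $|X|$ and $|U|$ are at most $2e^{\tau_1}$. The regularity required of $\phi$ and $G$ then follows by differentiation under the integral sign.

\subsection{Proof of Lemma \ref{lma:far}: distant pairs}\label{app:far}

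Let $a:=1/24$ and $P_a:=N_d(0,aI_d)$. At a given $(\tau,z)$, put
\[
F(w):=\psi(w)+\psi(-w)=\log\av{e^{w\cdot U}},\qquad m_w:=\nabla\psi(w),\qquad Q:=\int e^{F/4}dP_a\ge1 .
\]
Let $\tE$ denote expectation in $w$ under the symmetric probability measure $\widetilde P:=e^{F/4}P_a/Q$, and set
\[
\mathsf P:=\tE[w\cdot m_w],\qquad \mathsf N:=\tE|m_w|^2 .
\]
Convexity gives $\psi(w)\le w\cdot m_w$. Therefore
\begin{equation}\label{eq:logQ}
\log Q=\tfrac14\tE F-\KL(\widetilde P\|P_a)\le\mathsf P/2 .
\end{equation}
The vector $X$ takes values in $\mathcal X:=\theta S-b_\tau(z)$. Condition (A2) is invariant under translations and dilations, so it holds for $\mathcal X$.

\medskip\noindent\textbf{(I) $Q$ controls the tail of the posterior.}
Apply \eqref{eq:dv} with $P'=N_d(w,aI_d)$, and use the convexity of $F$. This gives $\log Q\ge F(w)/4-12|w|^2$, so $\psi(w)\le4\log Q+48|w|^2$. By Chernoff's bound, every unit vector $\mathbf e$ satisfies
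\[
\pi_{\tau,z}(\mathbf e\cdot X\ge r/2)\le Q^4e^{-r^2/768}.
\]
The set $\mathcal X\cap\{r\le|x|\le2r\}$ is covered by at most $(8K)^k$ balls of radius $r/4$ that meet it. Each of them lies in a half-space $\{\mathbf e\cdot x\ge r/2\}$. Summing over $r=1,2,4,\dots$, with $c_0:=1/6144$, we get $\av{e^{c_0|X|^2}}\le e^{C_4k_*}Q^4$. Since $|U|^2/2\le|X|^2+|X'|^2$, Jensen's inequality gives, with $\beta_0:=c_0/32$,
\begin{equation}\label{eq:tail}
\av{e^{2\beta_0|U|^2}}\le\av{e^{c_0|U|^2/2}}^{1/8}\le\av{e^{c_0|X|^2}}^{1/4}\le e^{C_4k_*}Q .
\end{equation}

\medskip\noindent\textbf{(II) Use of the dimension.}
We show that
\begin{equation}\label{eq:PN}
\mathsf P\le\mathsf N/8+2C_5k_* .
\end{equation}
Let $\Omega(w):=\sup_{x\in\mathcal X}(w\cdot x-a|x|^2/2)$. Under $P_a$, it has the law of $\sup_{x\in\sqrt a\mathcal X}(Z\cdot x-|x|^2/2)$. Split $\sqrt a\mathcal X$ into the ball of radius $r_0$ and the shells $r_j/2<|x|\le r_j$, $j\geq1$, where $r_j:=2^j\sqrt{k_*}$. By \eqref{eq:dudley} with $s=1/8$,
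\[
\int e^{\Omega/8}dP_a\le e^{(C_3+1)k_*/8}+\sum_{j\ge1}e^{(C_3r_j\sqrt{k_*}-r_j^2/16)/8}\le e^{C_5k_*/8}.
\]
Since $\nabla_wF=m_w-m_{-w}$, \eqref{eq:lsi} gives $\KL(\widetilde P\|P_a)\le a\mathsf N/8$. Hence \eqref{eq:dv} yields
\[
\tE\Omega\le a\mathsf N+C_5k_* .
\]
Gaussian integration by parts and the symmetry of $\widetilde P$ give
\[
\mathsf P=a\,\tE\bigl[\Delta\psi+\tfrac14m_w\cdot\nabla_wF\bigr]=a\,\tE\bigl[\Delta\psi+\tfrac18|\nabla_wF|^2\bigr]\ge a\,\tE\Delta\psi .
\]
Under the tilted measure $e^{w\cdot X-\psi(w)}\pi_{\tau,z}$, the vector $X$ has mean $m_w$ and second moment $\Delta\psi(w)+|m_w|^2$. Thus $w\cdot m_w\le\Omega(w)+\frac a2(\Delta\psi(w)+|m_w|^2)$. Taking expectations,
\[
\mathsf P\le a\mathsf N+C_5k_*+\tfrac12(\mathsf P+a\mathsf N),
\]
which is \eqref{eq:PN} because $3a=1/8$.

\medskip\noindent\textbf{(III) The drift of $Q$.}
By \eqref{eq:gen},
\[
\nabla e^F=e^F(m_w+m_{-w}),\qquad \cG e^F=e^F\bigl(w\cdot(m_w-m_{-w})+2m_w\cdot m_{-w}\bigr).
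\]
The chain rule then gives
\begin{align*}
\cG e^{F/4}&=\tfrac14e^{F/4}\bigl(w\cdot(m_w-m_{-w})+2m_w\cdot m_{-w}-\tfrac34|m_w+m_{-w}|^2\bigr)\\
&\le\tfrac14e^{F/4}\bigl(w\cdot(m_w-m_{-w})-\tfrac12|m_w|^2-\tfrac12|m_{-w}|^2\bigr).
\end{align*}
Hence $\cG Q/Q\le\mathsf P/2-\mathsf N/4$ and $\nabla Q/Q=\frac12\tE m_w$. Since $\psi$ is convex and nonnegative, $v\cdot m_w\le\psi(v)+w\cdot m_w$. With \eqref{eq:PN} and \eqref{eq:logQ}, this gives
\begin{equation}\label{eq:GQ}
\frac{\cG Q+v\cdot\nabla Q}{Q}\le\frac{\psi(v)}2+\mathsf P-\frac{\mathsf N}4\le\frac{\psi(v)}2+4C_5k_*-2\log Q .
\end{equation}

\medskip\noindent\textbf{(IV) Concluding the proof.}
Put $Q_0:=e^{2\beta_0M_1-C_4k_*}$ and $R:=2\log Q_0-4C_5k_*$. If $C_2$ is large enough, then $Q_0\ge1$ and $R\ge2\beta_0M_1\ge1$. We apply Lemma~\ref{lma:compare} with
\[
\kappa=1,\qquad\phi=\beta_0\phi_1,\qquad G=\log(1+x),\quad\text{where }x:=Q/Q_0 .
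\]
By \eqref{eq:shift} and \eqref{eq:tail},
\[
\beta_0\phi_1(\tau,z+v)\le\KL_v+\tfrac12\log(1+x).
\]
By \eqref{eq:GQ},
\[
\cG G+|\nabla G|^2+v\cdot\nabla G=\frac{\cG Q+v\cdot\nabla Q}{Q+Q_0}\le\psi(v)-\frac x{1+x}(R+2\log x).
\]
In view of \eqref{eq:jeff}, condition \eqref{eq:drift} holds with
\[
\eta=\sup_{x>0}\Bigl\{\tfrac12\log(1+x)-\frac x{1+x}(R+2\log x)\Bigr\}.
\]
For $x\ge1$, the expression in braces is at most $\frac12\log(2x)-R/2-\log x<0$. For $x\le1$, we have $\frac12\log(1+x)\le x/(1+x)$, so the expression is at most $x(1-R-2\log x)_+\le2e^{-R/2}$. Thus $\eta\le2e^{-\beta_0M_1}$.

Finally, $Q\le\int e^FdP_a=\av{e^{a|U|^2/2}}\le\av{e^{2a|z-\theta y|^2}}$. Therefore $\E e^{G(\tau_0,z_{\tau_0})}\le1+\E e^{2a|Z|^2}\le C$.\qed

\subsection{Proof of Lemma \ref{lma:near}: close pairs}\label{app:near}

We apply Lemma~\ref{lma:compare} with
\[
\phi=\beta\phi_2,\qquad\kappa=\beta(1+|\varepsilon|)M/\delta,\qquad G=\frac\gamma2\bigl(1-\av{e^{-|U|^2/M}}\bigr)\in[0,1/4].
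\]
Put $\Gamma:=\av{(X\cdot X')e^{-|U|^2/M}}$. Let $f(X)\in[0,1]$ be the average of $e^{-|X-X'|^2/M}$ over $X'$. By \eqref{eq:gen} and $2\gamma/M=\beta\omega$,
\[
\nabla G=-\gamma\av{Xf(X)},\qquad\cG G=\beta\omega\tr A^M-\gamma\Gamma .
\]

\medskip\noindent\textbf{(I) The drift of $G$.}
Let $w\sim N_d(0,s^2I_d)$ with $s^2=2/M$, so that $\E_we^{iw\cdot U}=e^{-|U|^2/M}$. For $\chi(w):=\av{e^{iw\cdot X}}$ we have
\[
\Gamma=\E_w|\nabla\chi|^2,\qquad |\av{Xf(X)}|=|\E_w[\bar\chi\nabla\chi]|\le\sqrt\Gamma .
\]
Since $|\chi|^2=\av{\cos(w\cdot U)}$ and $|\chi|\le1$, we also have $|\av{U\sin(w\cdot U)}|\le2|\nabla\chi|$. The variables $w_j/s$ are orthonormal, and $\E_w[(w_j/s)\sin(w\cdot U)]=sU_je^{-|U|^2/M}$. Bessel's inequality gives
\[
4\Gamma\ge\E_w|\av{U\sin(w\cdot U)}|^2\ge s^2\|2A^M\|_F^2 .
\]
Thus $\Gamma\ge(2/M)\|A^M\|_F^2$, and
\begin{equation}\label{eq:n1}
\cG G+|\nabla G|^2\le\beta\omega\tr A^M-\gamma(1-\gamma)\Gamma\le\beta\omega\bigl(\tr A^M-(1-\gamma)\|A^M\|_F^2\bigr).
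\end{equation}

\medskip\noindent\textbf{(II) The term $v\cdot\nabla G$.}
Let $\pi'$ be the probability measure with density $1-\gamma(f-\av f)$ with respect to $\pi_{\tau,z}$. Since $\av X=0$, we have $v\cdot\nabla G=\int v\cdot X\,d\pi'$. The relative entropy of $\pi'$ is at most its $\chi^2$-divergence, which is $\gamma^2\operatorname{Var}f\le\gamma^2/4$. By \eqref{eq:dv},
\begin{equation}\label{eq:n2}
\kappa\,v\cdot\nabla G\le\kappa\psi(v)+\kappa\gamma^2/4 .
\end{equation}

\medskip\noindent\textbf{(III) The value of $\phi_2$ at $z+v$.}
Let $\mathbf e$ be a top unit eigenvector of $A^M(\tau,z+v)$, and put
\[
H(U):=\tfrac12\bigl((\mathbf e\cdot U)^2-\varepsilon|U|^2\bigr)e^{-|U|^2/M}.
\]
Then $\phi_2(\tau,z+v)=\av H_{z+v}$. Moreover $|H|\le(1+|\varepsilon|)M/4$, so $|2\beta H/\kappa|\le\delta$. Use \eqref{eq:shift} for $2\beta H/\kappa$, together with $e^x\le1+x+\delta|x|$ for $|x|\le\delta$. This gives
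\begin{align}
\beta\phi_2(\tau,z+v)&\le\kappa\KL_v+\beta\av{H+\delta|H|}_z\nonumber\\
&\le\kappa\KL_v+\beta\bigl((1+\delta)\|A^M\|+(\delta|\varepsilon|-\varepsilon)\tr A^M\bigr)(\tau,z).\label{eq:n3}
\end{align}
Adding \eqref{eq:n1}, \eqref{eq:n2} and \eqref{eq:n3}, and using \eqref{eq:jeff}, we obtain \eqref{eq:drift} with $\eta=\beta\Theta(\beta)$.\qed

\subsection{Proof of Theorem \ref{thm:amp}}\label{app:amp}

Let $M_1\ge C_2k_*$, $M>0$ and $\varrho:=e^{2M_1/M}$. If $|U|^2\le2M_1$, then $1\le\varrho e^{-|U|^2/M}$. Otherwise $\frac12|U|^2\le(|U|^2-M_1)_+$. Therefore
\[
\|A\|\le\varrho\|A^M\|+\phi_1,\qquad \tr A^M\le\tr A\le\varrho\tr A^M+\phi_1 .
\]
Put $\varepsilon':=\varrho\varepsilon$ if $\varepsilon\ge0$, and $\varepsilon':=\varepsilon$ if $\varepsilon<0$. In both cases,
\[
\|A\|\le(1+|\varepsilon|)\phi_1+\varrho\phi_2+\varepsilon'\tr A .
\]
We use $\varepsilon<0$ only in (iii), where we take $(k,K)=(d,3)$.

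The functional $\cS$ is subadditive and positively homogeneous. Apply H\"older's inequality with three equal exponents to $\E J^\beta_{\tau_0,\tau_1}$. Bound the second factor by Lemma~\ref{lma:near}, with $3\varrho\beta$ in place of $\beta$. Bound the other two by Jensen's inequality and Lemmas~\ref{lma:far} and~\ref{lma:volume}. This shows that $(\beta,\Lambda)$ is admissible whenever
\begin{equation}\label{eq:cond}
3\beta(1+|\varepsilon|)\le\beta_0,\qquad3\varrho\beta\omega M\le1,\qquad15\beta|\varepsilon'|\le1,
\end{equation}
and
\begin{equation}\label{eq:Lam}
\Lambda\ge\frac{2(1+|\varepsilon|)}{\beta_0}e^{-\beta_0M_1}+\varrho\,\Theta(3\varrho\beta)+\varepsilon'k .
\end{equation}

\medskip\noindent\textbf{Part (i).}
Take
\[
M_1=C_2k_*,\quad M=2M_1,\quad\delta=\tfrac12,\quad\varepsilon=\min\{k^{-1/2},\beta^{-2/3}/M\},\quad\omega=\varepsilon/2 .
\]
Then $\varrho=e$ and $\beta\omega M\le\beta^{1/3}/2$, so \eqref{eq:cond} holds for $\beta$ below an absolute constant $\beta_1\leq1$. In $\Theta(3\varrho\beta)$ the coefficient of $\tr B$ vanishes, so the supremum is at most $9/(4\varepsilon)$. The remaining term of $\Theta(3\varrho\beta)$ is at most an absolute multiple of $\beta^{2/3}M$. Since $1/\varepsilon\le\sqrt k+\beta^{2/3}M$ and $\varepsilon k\le\sqrt k$, the right-hand side of \eqref{eq:Lam} is at most $C_1(\sqrt k+\beta^{2/3}k_*)$.

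\medskip\noindent\textbf{Parts (ii) and (iii).}
Fix $\varepsilon$ and $\omega$. Choose $M_1$ large, then $M$ large, then $\delta$ small, and finally $\beta$ small. The supremum in $\Theta$ is continuous in its coefficients, because the quadratic term is coercive. So \eqref{eq:cond} holds, and the right-hand side of \eqref{eq:Lam} is as close as we wish to
\[
\Lambda(\varepsilon,\omega):=\varepsilon k+\sup_{B\succeq0}\bigl\{\|B\|+(\omega-\varepsilon)\tr B-\omega\|B\|_F^2\bigr\}.
\]
For $\varepsilon=\omega=1/(2\sqrt k)$, this equals $\varepsilon k+1/(4\omega)=\sqrt k$. For $\varepsilon=0$ and $\omega=1/\sqrt d$, maximizing over each eigenvalue of $B$ gives
\[
\Lambda(0,\omega)=\frac{(1+\omega)^2}{4\omega}+\frac{(d-1)\omega}4=\frac{1+\sqrt d}2 .
\]
These two choices prove (ii). For $k=d$ and $\varepsilon=-\omega$,
\[
\Lambda(-\omega,\omega)=\sup_{B\succeq0}\bigl\{\|B\|-\omega\|B-I_d\|_F^2\bigr\}\le1+\frac1{4\omega}.
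\]
Taking $\omega$ large proves (iii).\qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $r:=(c_S/4n)^{1/k}$. Choose $4n$ points of $S$ at mutual distance at least $r$, and group them into $2n$ pairs. Draw $\mu$ at random by putting mass $1/(2n)$ on one point of each pair, chosen by independent fair coins.

Given $\widehat T$, round $\widehat T(\zeta)$ to the nearest of the $4n$ points. Let $\widehat\nu$ be the law of the result, given the data. If $|\widehat T(\zeta)-T_\mu(\zeta)|<r/2$, the rounded point is $T_\mu(\zeta)$. The probability in the proposition is therefore at least the expected total variation distance between $\widehat\nu$ and $\mu$.

At least $n$ pairs contain no observation, and their coins remain fair given the data. Each such pair contributes at least $1/(2n)$ to the expected $\ell^1$ distance. The expected total variation distance is thus at least $1/4$.\qed

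\section{Approximation by neural networks}\label{app:nn}

This section proves Theorem~\ref{thm:nn}.

\medskip\noindent\textbf{(I) From the loss to the map.}
Condition on the data. The distribution $\mu_n$ satisfies (A1) and (A2), so we may apply Theorem~\ref{thm:perturb} with $\mu_n$ in place of $\mu$, for a pair $(\beta,\Lambda)$ from Theorem~\ref{thm:amp}. Write $q=q^{\mu_n}_\tau$ and $f_\theta:=\widehat D_\theta-D^{\mu_n}_\theta$. Then $|f_\theta|\le2$, the function $f_\theta$ is $\ell$-Lipschitz with $\ell:=n^B+\bar\theta$, and the excess loss is
\[
\int_0^{\bar\theta}\|f_\theta\|^2_{L^2(q)}d\theta\le n^{-a}.
\]
Let $s(z):=\sup_{|v|\le1}|f_\theta(z+v)|$. We have $|f_\theta|\ge s(z)/2$ on a ball of radius $s(z)/(2\ell)$ inside $B(z,2)$. Hence
\[
s(z)^{d+2}\le C\ell^d\int_{|v|\le2}|f_\theta(z+v)|^2dv .
\]
Convexity of the $\chi^2$-divergence gives $\int q(z-v)^2/q(z)\,dz\le e^{|v|^2}$. By the Cauchy--Schwarz inequality,
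\[
\int|f_\theta(z+v)|^2q(z)dz\le2\int|f_\theta(z)|q(z-v)dz\le2e^{|v|^2/2}\|f_\theta\|_{L^2(q)}.
\]
Combining these bounds with Jensen's inequality, we obtain
\[
\sum_{j<L}\cE_j\le C\int_0^{\bar\theta}\bigl(\ell^d\|f_\theta\|_{L^2(q)}\bigr)^{1/(d+2)}d\theta\le C\ell\,\bar\theta\,n^{-a/(2d+4)}.
\]
The quantities $\ell$, $\bar\theta$ and $e^{\Lambda L}$ are bounded by fixed powers of $n$. For $a$ large enough, Theorem~\ref{thm:perturb} therefore gives $\Prob(|\widehat z_L-z^{\mu_n}_L|\ge1)\le Cn^{-p/k}$. We always have $e^{-L}|\widehat z_L-z^{\mu_n}_L|\le2$, so
\[
\E\bigl|e^{-L}(\widehat z_L-z_L^{\mu_n})\bigr|^p\le Cn^{-p/k}.
\]
Lemma~\ref{lma:flow}(iii) gives the same bound for $e^{-L}z^{\mu_n}_L-T_{\mu_n}(\zeta)$, and Theorem~\ref{thm:main} gives it for $T_{\mu_n}(\zeta)-T_\mu(\zeta)$. This proves the inequality in Theorem~\ref{thm:nn}.

\medskip\noindent\textbf{(II) Construction of a network.}
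Let $R:=\bar\theta+n$. On $[0,\bar\theta]\times[-R,R]^d$ we have $\|\nabla D^{\mu_n}_\theta\|\le\bar\theta$ and $|\partial_\theta D^{\mu_n}_\theta|\le|z|+\theta\le Cn$. Interpolate $D^{\mu_n}$ linearly on the standard triangulation of a rectangular grid of mesh about $n^{-a-2}$. Extend the interpolant by clipping $z$ to $[-R,R]^d$.

The result takes values in $B(0,1)$. Its partial derivatives are difference quotients along grid edges, so it is $\sqrt d\,\bar\theta$-Lipschitz in $z$. This constant is at most $n^B$ for large $n$. The error is $O(n^{-a-1})$ on the cube, and the complement of the cube has $q$-probability at most $2de^{-n^2/2}$. The excess loss is thus below $n^{-a}$ for large $n$.

Each nodal basis function of this triangulation is the positive part of a minimum of $O(d^2)$ affine functions. Minima and clipping are computed exactly by ReLU units. The grid has polynomially many nodes, so the interpolant is a ReLU network of size polynomial in $n$.\qed

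\end{document}
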